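# Constructing an Extreme Point for Bounded Degree Spanning Trees That No Submodular Flow Polytope Covers with Violation One

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2006, Goemans showed that every extreme point of the natural LP relaxation for bounded degree spanning trees lies in a matroid intersection polytope whose vertices are spanning trees exceeding each degree bound by at most two. Chestnut, Nägele and Zenklusen refuted a conjecture that would have lowered this to one by means of a better partition matroid. We show that two is optimal even if both matroids are arbitrary, depend on the extreme point, and use any number of auxiliary elements. More generally, we construct an extreme point that lies in no coordinate projection of an integral submodular flow polytope all of whose vertices are spanning trees with violation at most one.

## 1 Introduction

In the minimum bounded degree spanning tree problem, we are given a graph $G=(V,E)$ with edge costs and bounds $d\colon V\to\mathbb Z_{>0}$, and we look for a cheapest spanning tree in which every vertex $v$ has degree at most $d(v)$. The natural LP relaxation optimises over

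$$P_{BDST}(G,d):=\{x\in P_{ST}(G)\mid x(\delta(v))\le d(v)\ \ \forall v\in V\},$$

where $P_{ST}(G)$ is the spanning tree polytope.

The problem is NP-hard, so the degree bounds are usually relaxed. Fürer and Raghavachari [6] achieved a violation of one unit in the absence of costs. With costs, Goemans [7] achieved two units by proving the following structural result. For every extreme point $x^*$ of $P_{BDST}(G,d)$, there is a polytope $Q$ of common bases of two matroids with

$$x^*\in Q\subseteq P_{BDST}(G,d+2).$$

His first matroid is the graphic one, and the second comes from an orientation of the support of $x^*$. Singh and Lau [9] then reached one unit by iterative relaxation; see [8] for later iterative methods involving several matroids. It follows from [9] that $x^*$ is a convex combination of trees with violation at most one, but not that such trees can be chosen to form a matroid intersection polytope.

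Goemans conjectured the existence of an orientation that would give this stronger statement. Chestnut, Nägele and Zenklusen [1], in the published work closest to ours, disproved the conjecture and asked whether a different second matroid could succeed.

We consider a much wider question. There is no need for either matroid to be the graphic one: the two matroids might share the tasks of excluding cycles and of bounding degrees. They might also live on a larger ground set, whose additional elements couple distant edges and are discarded afterwards. All these possibilities are covered by the submodular flows of Edmonds and Giles [2], which we use in the following form.

Let $\hat E\supseteq E$ be finite. Regard each $e\in\hat E$ as an arc with its own *tail* $e^+$ and *head* $e^-$, and let $\Omega$ be the set of all these *ends*. For $F\subseteq\hat E$, write $F^+$ and $F^-$ for its tails and heads. For $y\in\mathbb R^{\hat E}$, define $\partial y\in\mathbb R^\Omega$ by $\partial y(e^\pm):=\pm y(e)$. A submodular function $\rho\colon2^\Omega\to\mathbb Z$ with $\rho(\emptyset)=\rho(\Omega)=0$ defines the integral base polytope

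$$B:=\{z\in\mathbb R^\Omega\mid z(\Omega)=0,\ z(S)\le\rho(S)\ \ \forall S\subseteq\Omega\}.$$

We call $Q=\{y|_E\mid\partial y\in B\}$ a *submodular flow polytope*.

The common bases of two matroids on $\hat E$ of rank $r$, with rank functions $r_1,r_2$, correspond to $\rho(X^+\cup Y^-)=r_1(X)+r_2(\hat E\setminus Y)-r$. Every bounded Edmonds–Giles polyhedron with integral data and arc set $\hat E$ can also be written in this way, by splitting its nodes into arc ends. The class is closed under taking faces, and its members are integral (see [4, 5]).

**Theorem 1.** *There exist a graph $G$, integral degree bounds $d$ and an extreme point $x^*$ of $P_{BDST}(G,d)$ such that no submodular flow polytope $Q$ satisfies*
$$x^*\in Q\subseteq P_{BDST}(G,d+1).$$

Thus the constant in Goemans' structural result is best possible, regardless of the time spent on finding the matroids.

The idea of the proof is that an edge has two ends in $\Omega$, but can be subject to three constraints: two degree constraints and a tight spanning tree constraint. Randomly chosen weights force the last of these to occupy one end of most edges. The degree constraints then share the other end, and submodularity shows that this costs one unit of violation. We arrange for the loss to occur twice.

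Section 2 describes the instance. Section 3 develops tools for analysing a hypothetical polytope $Q$, and Section 4 uses them to prove Theorem 1.

## 2 A Counterexample with Two Levels

### 2.1 Attaching Graphs by Framed Parts

We *attach* a weighted graph $G''$ to a disjoint weighted graph $G'$ by adding a *part*, that is, a set of edges with positive weights summing to one. A part may contain edges between $G'$ and $G''$, as well as half-edges. A *half-edge at* a vertex $u$ of $G'$ joins $u$ to a new *private* vertex. The private vertex is in turn joined to some vertex of $G''$ by an edge of weight one, which does not belong to the part.

Let $N:=1000$. A *framed family* consists of $M$ parts and has $N$ *frame vertices* of its own. With $\gamma:=M^{-1/4}$, each of its parts consists of

- one half-edge at each frame vertex, whose weight (a *frame weight*) lies in $(0,\frac1{2N})$,
- *light* edges of total weight at most $\gamma$, and
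- one further half-edge, the *filler*, which carries the remaining weight.

In addition, we require the following.

**(F)** There are no $500$ linearly independent linear forms with coefficients in $\{0,\pm1\}$, together involving the frame weights of at most $100$ parts, whose values are all at distance at most $101\gamma$ from $\mathbb Z$.

**Lemma 2.** *For all large $M$, the frame weights satisfying (F) form a non-empty open set.*

*Proof.* Openness is clear. Choose the weights independently and uniformly. The values of $500$ fixed independent forms are bounded, and their joint density is bounded by an absolute constant. Hence they violate (F) with probability $O(\gamma^{500})=O(M^{-125})$. There are only $O(M^{100})$ choices of forms. ∎

### 2.2 Constructing the Extreme Point

A *tower of size $L$* starts from a path of weight-one edges through a *centre* $z$, a dummy vertex and $N$ frame vertices. We attach single vertices $v_1,\dots,v_L$, called *terminals*, one after another by a framed family $X_1,\dots,X_L$. The fillers are half-edges at the dummy vertex. The light edges of $X_i$ are

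- the *link* $g_i=zv_i$, with weight in $(\frac{100}L,\frac{200}L)$, and
- one half-edge at each of $v_1,\dots,v_{i-1}$, with weight in $(\frac14L^{-5/4},\frac12L^{-5/4})$.

The main graph starts from a path of weight-one edges through a centre $z_0$, a dummy vertex and $5N$ frame vertices. We add five *generations*. For $t=1,\dots,5$, generation $t$ is a framed family of $M_t$ parts, each of which attaches a new tower of size $L_t$. The fillers are half-edges at the dummy vertex of the main graph. Let $n_t$ be the number of terminals attached in earlier generations. The light edges of a part of generation $t$ are

- one *spoke* from $z_0$ to each terminal of the new tower, with weight in $(0,\frac1{10L_tM_t})$, and
- one half-edge at each of the $n_t$ earlier terminals, with weight in $(\frac1{10M_t},\frac1{5M_t})$.

We choose $L_1,M_1,\dots,L_5,M_5$ in this order, each sufficiently large. In particular, the light edges obey their weight limit,

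$$L_t\ge10^8(n_t+N+3)^2,\tag{1}$$

and $M_t$ is at least $200$ times the number of parts in earlier generations and their towers.

The parts introduced so far are called *framed*. The admissible weights of their non-filler edges form a non-empty open set. By avoiding finitely many hyperplanes, we choose rational weights $x$ with the following property.

**(G)** A sum $\sum_e\lambda_ex(e)$ over the edges of framed parts, with all $\lambda_e\in\{0,\pm1\}$, is an integer only if $\lambda$ is constant on each part.

Finally, for each terminal, centre or frame vertex $v$ of fractional degree, we attach one more vertex by an unframed part. This part consists of a half-edge at $v$ that rounds up its degree, and a half-edge at a dummy vertex. Let $G_0$ be the resulting graph, and put $d_0(v):=x(\delta(v))$ for all its vertices.

**Lemma 3.** *The point $x$ is an extreme point of $P_{BDST}(G_0,d_0)$. The spanning tree constraints that are tight at $x$, taken as equations, imply $y(e)=1$ for each edge of weight one and $y(P)=1$ for each part $P$.*

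*Proof.* The edges of weight one, together with one edge from each part, always form a spanning tree. Choosing these edges at random according to $x$ shows that $x\in P_{ST}(G_0)$.

The endpoints of an edge of weight one form a tight set. When $P$ attaches $G''$ to $G'$, the vertex set of $G'$ is tight, as are the vertex set of $G''$ with the new private vertices and the union of these two sets. The three equations give $y(P)=1$.

The degree constraints at private vertices now determine all half-edges. The equations $y(X_i)=1$ then determine the links, and the degree constraints at terminals determine the spokes. ∎

To obtain integral degree bounds, we use Lemma 3 and Theorem 4 of [1]. The last sentence below is immediate from their construction, which only glues auxiliary graphs to vertices with fractional bounds.

**Theorem 4** (Chestnut, Nägele and Zenklusen [1])**.** *Let $x$ be an extreme point of $P_{BDST}(G_0,d_0)$ with rational $d_0$. Then $G_0$ is an induced subgraph of a graph $G$ with integral bounds $d$ such that $x$ extends to an extreme point $x^*$ of $P_{BDST}(G,d)$. Vertices with integral $d_0(v)$ keep their bound and their incident edges.*

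We claim that this triple $(G,d,x^*)$ proves Theorem 1.

## 3 Analysing Submodular Flow Polytopes

In this section and the next, we assume for a contradiction that $x^*\in Q\subseteq P_{BDST}(G,d+1)$ for a submodular flow polytope $Q$.

### 3.1 Certifying Degree Bounds by Cuts

Let $\hat x$ extend $x^*$ with $\partial\hat x\in B$. First intersect $B$ with the box given by $z(e^+)\in[0,1]$ and $z(e^-)\in[-1,0]$ for $e\in E$. Then pass to the minimal face containing $\partial\hat x$. Both operations preserve integral base polytopes [5]. We keep the names $B$ and $Q$, and let $\rho(S):=\max_{z\in B}z(S)$.

Now $x^*$ lies in the relative interior of $Q$, so the equations of Lemma 3 hold on $Q$. Hence, if $F$ is the set of edges of framed parts at a terminal, centre or frame vertex, then

$$y(F)\le\lceil x(F)\rceil+1\qquad\forall y\in Q.\tag{2}$$

The right-hand side equals $2$ at terminals and at $z_0$. It is at most $201$ at the centre of a tower.

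A *system* $\mathcal S$ is a set of framed parts. For a set $S$ of ends of edges in $\mathcal S$, define

$$\rho_{\mathcal S}(S):=\min_F\rho(S\cup F^+\cup F^-),$$

where $F\subseteq\hat E$ ranges over the sets containing no edge of $\mathcal S$. We omit the subscript when the system is clear.

The set $S$ is *tight* if $\rho(S)=\partial x(S)$. It is a *cut* if $e^-\in S$ implies $e^+\in S$. An edge is *inside* $S$ if both of its ends are. It *leaves* $S$ if only its tail is in $S$, and $\operatorname{out}(S)$ is the set of leaving edges. Cuts are closed under union and intersection. Every system has the following properties.

**(P1)** The function $\rho$ is integral and submodular, and $\partial y(S)\le\rho(S)$ for all $y\in Q$. Thus a cut satisfies $\rho(S)\ge y(\operatorname{out}(S))\ge0$, and $\rho(S)\ge1$ if some edge leaves it.

**(P2)** We have $\rho(S)\le\rho(S\cup\{e^+\})\le\rho(S)+1$.

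**(P3)** Tight sets are closed under union, intersection and complement. If $H$ is tight, then $\rho(S)=\rho(S\cap H)+\rho(S\setminus H)$ for all $S$.

**(P4)** Restricting a cut to a smaller system does not increase $\rho$. Conversely, a tight set becomes a tight set of any larger system after adding both ends of some of the additional edges.

Indeed, (P1) is preserved by the minimisation, and (P2) comes from the box. On $\Omega$, complements of tight sets are tight because $\partial\hat x$ is in the relative interior of $B$, and this is inherited by every system. The rest of (P3) follows by submodularity. Property (P4) follows from the definition and (P2).

We also use a symmetry. *Mirroring* replaces each $z\in B$ by $z'$, where $z'(e^\pm):=-z(e^\mp)$. This preserves $Q$ and all of the above properties. A cut $S$ corresponds to the cut obtained by swapping tails with heads and taking the complement. The new cut has the same value and the same leaving edges.

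The next lemma is a form of the duality theorem of Edmonds and Giles [2], or of Frank's weight splitting [3].

**Lemma 5.** *Let $F$ be a non-empty set of edges of a system. There is a chain $\mathcal C$ of cuts such that the sets $\operatorname{out}(C)$, $C\in\mathcal C$, are non-empty and partition $F$, and $\sum_{C\in\mathcal C}\rho(C)=\max_{y\in Q}y(F)$.*

We call $\mathcal C$ a *certificate* for $F$. By (P1), it has at most $\max_{y\in Q}y(F)$ members.

*Proof of Lemma 5.* By LP duality, there is $\pi\in\mathbb R^\Omega$ with $\pi(e^+)-\pi(e^-)=\chi^F(e)$ for all $e\in\hat E$ and

$$\max_{y\in Q}y(F)=\max_{z\in B}\pi^\top z=\int_0^1\sum_{k\in\mathbb Z}\rho(\{\pi\ge k+\theta\})\,d\theta .$$

The second equality is the greedy formula. Fix $\theta$ for which the sum is at most the integral. Each edge of $F$ leaves exactly one of the corresponding level sets, and no other edge crosses any of them. Discard the sets that no edge leaves, which have non-negative value, and restrict the others to the system. Their total value is at most $\max_{y\in Q}y(F)$, and (P1) gives the reverse inequality. ∎

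### 3.2 Finding Sinks and Sources

By (P3), the minimal non-empty tight sets of a system partition its ends. We call them *nodes*.

**Lemma 6.** *For each part $P$ of a system, $P^+$ lies in one node and $P^-$ in another. If each part is regarded as an edge between these two nodes, the resulting graph is a forest.*

*Proof.* Since $y(P)=1$ on $Q$, a certificate for $P$ is a single tight cut $T_P$ with $\operatorname{out}(T_P)=P$. Thus the two ends of any $e\in P$ lie in different nodes. For every node $Z$, the number $\partial x(Z)=\rho(Z)$ is an integer, so the first claim follows from (G). Every part is a bridge, as it is the only part crossing $T_P$. ∎

We call $P$ a *sink* of the system if $P^-$ is tight, and a *source* if $P^+$ is tight. Mirroring interchanges the two notions.

**Lemma 7.** *Let a system consist of one of our framed families, with $M$ parts, and at most $M/200$ other parts. Then at least $0.9M$ parts of the family are sinks or sources.*

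*Proof.* For each frame vertex of the family, fix a certificate for the family's edges at that vertex. By (2), its cuts have total slack at most $2$, where the slack of $S$ is $\rho(S)-\partial x(S)$. By (P3), the slack of $S$ is the sum of the slacks of $S\cap Z$ over all nodes $Z$. Call a node $Z$ *busy* if

- it is incident with a part outside the family, or
- it is incident with more than $100$ parts of the family, or
- $S\cap Z$ has slack at least $\gamma$ for some cut $S$ of the $N$ certificates.

There are at most $0.01M+0.02M+2N/\gamma\le0.04M$ busy nodes.

We claim that every part is incident with a busy node. Suppose instead that $P^+\subseteq Z$ and $P^-\subseteq Z'$, where neither node is busy. Let $f_i$ be the edge of $P$ at the $i$-th frame vertex, and let $S_i$ be the cut of the $i$-th certificate that $f_i$ leaves. Then $\partial x(S_i\cap Z)$ is within $\gamma$ of an integer.

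In this sum, replace the weight of each filler by one minus the other weights of its part. Then drop the integer constant and the light edges. We obtain a form $\ell_i$ in the frame weights of the at most $100$ parts at $Z$. It has coefficients in $\{0,\pm1\}$, and its value is within $101\gamma$ of an integer. Define $\ell_i'$ in the same way from $Z'$.

As $f_i$ is the only edge of $P$ crossing $S_i$, the coefficients of $\ell_i+\ell_i'$ on the frame weights of $P$ form the $i$-th unit vector. So one of the families $(\ell_i)$ and $(\ell_i')$ has rank at least $N/2=500$. This contradicts (F) and proves the claim.

Delete from the forest all non-busy nodes of degree one. Each equals $P^+$ or $P^-$ for some $P$, so the deleted parts are sources or sinks. Let $\beta$ busy nodes, $\nu$ other nodes and $m$ parts remain. The non-busy nodes are pairwise non-adjacent and have degree at least two. Hence $2\nu\le m\le\beta+\nu$, which gives $m\le2\beta\le0.08M$. ∎

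### 3.3 Lowering Degree Bounds

Let $P$ be a sink, and let $S$ be a cut that does not contain all of $P^-$. *Cleaning* $S$ at $P$ means removing both ends of every edge of $P$ that is inside $S$. The result is a cut with the same leaving edges, and it contains no head of $P$.

Cleaning does not increase $\rho$. Indeed, $\rho(S\cap P^-)\ge\partial x(S\cap P^-)>-1$, so $\rho(S\cap P^-)\ge0$. We may therefore remove the heads by (P3), and then the tails by (P2).

The following lemma is where a unit of violation is lost.

**Lemma 8.** *Let $K$ be a non-empty set of sinks of a system, let $c\ge1$, and let $W$ be a cut with $\rho(W)\le c$ that misses a head of each part in $K$. Let $b\in\{1,2\}$, and let $U$ be a set of terminals such that every $u\in U$ satisfies the following.*

1. *Each part in $K$ has a half-edge at $u$ of weight at least $a/|K|$, where $0<a\le1$. Denote the set of these half-edges by $K_u$.*
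2. *A set $F_u$ of edges from parts outside $K$ is given, with $F_u^+\subseteq W$.*
3. *The inequality $y(F_u\cup K_u)\le b$ holds on $Q$.*

*Then $y(F_u)\le b-1$ holds on $Q$ for all but at most $8c^2/a^2$ terminals $u\in U$.*

*Proof.* By Lemma 5, the maximum of $y(F_u)$ over $Q$ is an integer. We may thus assume that it equals $b$ for all $u\in U$, and we bound $|U|$.

Let $y^u$ attain this maximum, and take a certificate for $F_u\cup K_u$. It has one or two cuts, of total value $b$. By (P1), each of them satisfies $\rho(C)=y^u(F_u\cap\operatorname{out}(C))$.

Clean $W$ and all these cuts at the parts in $K$, wherever cleaning is applicable. Afterwards, $W$ and the first (originally smaller) cut of each certificate contain no head of a part in $K$. A second cut of $u$ can contain heads of such a part only if its half-edge at $u$ leaves the first cut.

Let $C$ be a cut of $u$, and let $Z\supseteq W$ be any cut. All edges of $F_u\cap\operatorname{out}(C)$ leave $C\cap Z$. Hence $\rho(C\cap Z)\ge\rho(C)$, and submodularity gives $\rho(C\cup Z)\le\rho(Z)$. By induction, every union of $W$ with cuts from the certificates has value at most $c$.

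Let $k:=\lfloor2c/a\rfloor+1\le3c/a$. Call $u$ *heavy* if at least $|K|/(2k)$ edges of $K_u$ leave its first cut. All these edges leave the union of $W$ with the first cuts of the heavy terminals. So there are at most $2kc/a\le6c^2/a^2$ heavy terminals.

Suppose that $k$ terminals are not heavy, and unite $W$ with their second cuts. For more than half of the parts in $K$, the half-edges at all $k$ terminals leave this union. Their total weight exceeds $ka/2>c$, which is impossible. Thus $|U|\le6c^2/a^2+2c/a\le8c^2/a^2$. ∎

## 4 Excluding Violation One

### 4.1 Analysing a Single Tower

Consider a tower of size $L$ and the part $P$ that attaches it. We work in the system $\{P,X_1,\dots,X_L\}$, and write $s_i$ for the spoke at $v_i$. Edges of the parts $X_i$ are called *tower edges*. All constants in asymptotic notation below are absolute.

Let $S$ be a cut with $\rho(S)\le2$ that contains the tails of all spokes in $P$ and that no tower edge leaves. Let $T$ be a tight cut with $\operatorname{out}(T)=P$. A tower edge is *covered* if it is inside $S$ or inside the complement of $T$. A terminal is *strict* if the set $F$ of covered tower edges at it satisfies $y(F)\le1$ on $Q$.

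**Lemma 9.** *For any such $S$ and $T$, more than $L/1000$ terminals of the tower are not strict.*

*Proof.* Suppose otherwise. By Lemma 6, each $X_i$ is entirely inside $T$ or entirely inside its complement. By Lemma 7, at least $0.9L$ of the parts $X_i$ are sinks or sources. A part that is both is counted as a sink.

Call a sink *covered* if all of its edges are covered, and a source *covered* if at least one of its edges is. The other sinks and sources are *free*. One of the four resulting classes has an index set $I$ with $|I|\ge0.225L$.

*Case 1: The parts of $I$ are covered.*

Their uncovered edges have total weight at most $2$. To see this, note that a part $X_i$ of $I$ with an uncovered edge is a source with an edge inside $S$. Then $\rho(S\cap X_i^+)\ge1=\rho(X_i^+)$, so by (P3), adding $X_i^+$ to $S$ does not increase $\rho$. After doing this for all such parts, all their uncovered edges leave the cut.

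Consequently, at most $L/50$ links and at most $8L^{5/4}$ half-edges at terminals are uncovered in these parts. At least $L/5$ indices $i\in I$ therefore have a covered link and a strict terminal.

By mirroring, we may assume that the parts of $I$ are sinks; we keep the same set of covered edges. A certificate for the links has at most $201$ cuts. Thus $\Omega(L)$ of the indices just found have links leaving the same cut $C$, and $\rho(C)\le201$. Divide these indices into an earlier half $I_1$ and a later half $I_2$.

Let $U$ consist of the $\lceil L^{2/3}\rceil$ terminals of $I_1$ with the fewest uncovered half-edges in parts of $I_2$. Together they have $O(L^{2/3}\cdot L^{1/4})=o(L)$ such half-edges. Delete the parts containing these from $I_2$, and let $K$ be the set of the $\Omega(L)$ remaining parts.

We apply Lemma 8 with $W=C$, $F_{v_i}=\{g_i\}$, $b=1$ and $a=\Theta(L^{-1/4})$. Its third condition holds by strictness. It yields $y(g_i)\le0$ on $Q$ for all but $O(L^{1/2})$ terminals of $U$, contradicting $x(g_i)>0$.

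*Case 2: The parts of $I$ are free.*

If they are sinks, clean $S$ at each of them. For either kind, we now have two cuts of value at most $2$ such that

- $S$ contains the tails of all spokes and no end of a part of $I$, and
- $T$ contains no head of a spoke and all ends of the parts of $I$.

Mirroring interchanges these two properties, and we use nothing else about $S$ and $T$. So we may again assume that the parts of $I$ are sinks. We proceed in three steps.

*Step 1: For all but $o(L)$ indices $i\in I$,*
$$y(s_i)+y(g_i)\le1\qquad\forall y\in Q.\tag{3}$$

Let $C$ be one of the at most $201$ cuts in a certificate for the links, and consider the indices $i\in I$ for which $g_i$ leaves $C$. If there are fewer than $\lceil L^{9/10}\rceil$, we ignore them. Otherwise, let $K$ consist of the last $\lceil L^{9/10}\rceil$ of these parts, and let $U$ consist of the terminals of the others. Lemma 8 applies with $W=S\cup C$, $c=203$, $F_{v_i}=\{s_i,g_i\}$, $b=2$ and $a=\Theta(L^{-7/20})$. It gives (3) with $O(L^{7/10})$ exceptions in $U$.

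Let $J$ be the set of indices $i\in I$ with $i>L/50$ that satisfy (3). Then $|J|\ge L/5$.

*Step 2: Some cut $Z$ with $\rho(Z)\le2$ splits $J$ into sets $J_1,J_2$ of size at least $|J|/8$, such that the parts of $J_1$ are inside $Z$ and those of $J_2$ have no head in $Z$.*

For $i\in J$, Lemma 5 gives a cut $B_i$ with $\rho(B_i)=1$ and $\operatorname{out}(B_i)=\{s_i,g_i\}$. After cleaning, $B_i$ contains all or none of the heads of each part of $J$. For a cut with this property, let its *size* be the number of parts of $J$ inside it.

If $Z\supseteq S$ is a cut, then $s_i$ leaves $Z\cap B_i$, so $\rho(Z\cup B_i)\le\rho(Z)$. If $Z\subseteq T$ is a cut, then $s_i$ leaves $Z\cup B_i$, so $\rho(Z\cap B_i)\le\rho(Z)$. Hence every union of $S$ with cuts $B_i$, and every intersection of $T$ with cuts $B_i$, has value at most $2$.

We are done if some $B_i$ has size between $|J|/8$ and $7|J|/8$. Otherwise, one of the following holds.

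- At least half of the $B_i$ have size below $|J|/8$. Add them to $S$ one at a time. The final union contains the tails of at least $|J|/2$ links of $J$. At most $L/50$ links leave it, so its size is at least $|J|/2-L/50\ge|J|/8$. The first union of size at least $|J|/8$ has size below $|J|/4$.
- At least half of the $B_i$ have size above $7|J|/8$. Intersect $T$ with them one at a time. Since $X_i$ is not inside $B_i$, the final size is at most $|J|/2$. The first intersection of size at most $7|J|/8$ has size above $3|J|/4$.

*Step 3: The contradiction.*

Let $U:=\{v_i\mid i\le L/50\}$. These terminals have half-edges in all parts of $J$. We apply Lemma 8 twice, both times with $a=\Theta(L^{-1/4})$.

First take the parts of $J_2$ as $K$, with $W=S\cup Z$, $c=4$ and $b=2$. Let $F_{v_i}$ consist of $s_i$ and the half-edges at $v_i$ in parts of $J_1$. We obtain $y(F_{v_i})\le1$ on $Q$ for all but $O(L^{1/2})$ terminals.

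For the terminals where this holds, take the parts of $J_1$ as $K$, with $W=S$, $F_{v_i}=\{s_i\}$ and $b=1$. We obtain $y(s_i)\le0$ on $Q$ with $O(L^{1/2})$ further exceptions. This contradicts $x(s_i)>0$. ∎

### 4.2 Comparing Two Generations

It remains to find a tower in which almost all terminals are strict. The half-edges of a later generation will provide it.

*Proof of Theorem 1.* Let $\mathcal S_t$ be the system consisting of the $M_t$ parts of generation $t$, the parts of earlier generations, and the framed parts in the towers of those earlier generations. By Lemma 7, at least $0.9M_t$ parts of generation $t$ are sinks or sources of $\mathcal S_t$.

In the system of all framed parts, fix a certificate for the set of all spokes. By (2), it has at most two cuts. We label each sink by its kind and the largest of these cuts that one of its spokes leaves. We label each remaining source by its kind and the smallest such cut. There are at most four labels, so in generation $t$ some label occurs at least $M_t/5$ times. Among the five generations, two generations $s<t$ share such a label.

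By mirroring, we may assume that this label belongs to sinks. Let $C$ be its cut, restricted to $\mathcal S_t$. Then $\rho(C)\le2$. For each part with this label in either generation, $C$ contains the tails of all its spokes and misses the head of at least one.

Choose two such parts $P_1,P_2$ in generation $s$. By (P4), there are tight sets
$$H_j=P_j^-\cup F_j^+\cup F_j^-\qquad(j=1,2)$$
in $\mathcal S_t$, where $F_j$ contains no edge of $\mathcal S_s$. By (P3), we may replace $H_1$ by $H_1\setminus H_2$, so that the two sets are disjoint.

By Lemma 6, each part of generation $t$ is either inside $H_j$ or has no end in it. Hence for some $j$, there is a set $K$ of at least $M_t/10$ parts of generation $t$ that have the chosen label and no end in $H_j$. Write $P:=P_j$ and $H:=H_j$, and let
$$W:=C\cup H\cup P^+.$$

This is a cut, and it misses a head of each part in $K$. Moreover, $\rho(H)=-1$ and $\rho(C\cap H)\ge\partial x(C\cap H)\ge-1$. Submodularity thus gives $\rho(C\cup H)\le2$. The tails of the spokes in $P$ already lie in $C$, and $P$ has $n_s+N+1$ other edges. By (P2),
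$$\rho(W)\le c:=n_s+N+3.$$

Let $U$ be the set of terminals of the tower attached by $P$. For $u\in U$, let $F_u$ consist of the tower edges at $u$ that are inside $C$ or inside $H$. Lemma 8 applies in $\mathcal S_t$ with $b=2$ and $a=1/100$. It shows that $y(F_u)\le1$ holds on $Q$ for all but $8\cdot10^4c^2$ terminals. By (1), this number is at most $L_s/1000$.

Finally, restrict $C$ and the complement of $H$ to the system formed by $P$ and its tower. By (P4), we obtain cuts $S$ and $T$ as in Section 4.1, and $F_u$ is exactly the set of covered tower edges at $u$. Thus at most $L_s/1000$ terminals are not strict, contradicting Lemma 9. ∎

## 5 Final Remarks

The counterexample in [1] rests on an *obstruction*: a vertex set $U$ such that the spares $1-x^*(e)$ of the support edges within $U$ sum to more than $|U|$. Any example for Theorem 1 must contain one, for the following reason.

**Proposition 10.** *If $d$ is integral and $x^*\in P_{BDST}(G,d)$ has no obstruction, then there is a matroid on the support of $x^*$ whose independent set polytope contains $x^*$ and whose independent sets have degrees at most $d+1$.*

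*Proof.* Restrict $G$ to the support, and let $k(v):=\max\{0,|\delta(v)|-d(v)-1\}$. By the fractional version of Hall's theorem, the spare of each edge can be divided between its endpoints so that no vertex receives more than one unit. Swap the two shares of every edge. Now each vertex $v$ receives at least $k(v)$.

By integrality of bipartite matchings, $1-x^*$ dominates a convex combination of edge sets obtained by assigning $k(v)$ incident edges to each $v$, using no edge twice. These sets are the bases of a transversal matroid. The independent set polytope of its dual contains $x^*$, and every independent set of the dual omits at least $k(v)$ edges at each $v$. ∎

Our instance is very large, its frame weights come from a probabilistic argument, and some of its degree bounds are large. The bounds can be made uniform by adding pendant edges of weight one. We do not know whether Theorem 1 remains true when all degree bounds equal two. The proof also relies on uncrossing, so it leaves open whether a wider class, such as integral box-TDI polytopes, can cover every extreme point with violation one.
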